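\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\bdr}{\operatorname{bdr}}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\step}[1]{\smallskip\noindent\textsc{Step #1.}}

\title{A sharp criterion for the representation of continuous weak solutions of convex Hamilton-Jacobi-Bellman equations on infinite horizon under state constraints}
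\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study continuous weak solutions, vanishing at infinity, of state-constrained Hamilton-Jacobi-Bellman equations whose Hamiltonian is measurable in time and convex in the fiber. Under integrability and non-explosion conditions, and an absolute continuity property in time that is necessary, we identify these solutions with the value function. No pointing condition is imposed. It is replaced by an explicit test on three moduli, those of the solution, the Hamiltonian and the boundary, and on the exponent $m\ge1$ with which the modulus of the Hamiltonian grows in the fiber. For H\"older exponents $\alpha,\beta,\gamma$ the test reads $1-\alpha<\beta\gamma$ if $m=1$, and $m(1-\alpha)\le\beta\gamma$ if $m>1$. It is exact for arbitrary concave moduli: whenever it fails, in every dimension $n\ge2$ there is a discounted autonomous problem with that regularity and infinitely many weak solutions.
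\end{abstract}

\section{Introduction}

The subject of this paper is the Hamilton-Jacobi-Bellman (HJB) equation
\begin{equation}\label{HJB}
-V_t+H(t,x,-D_xV)=0\quad\text{on }(0,+\infty)\times\Omega,
\end{equation}
where $\Omega\subset\R^n$ is a closed set of state constraints and $H$ is measurable in $t$ and convex in its last variable. Viscosity solutions of first-order equations were introduced by Crandall and Lions \cite{CL}, and Ishii \cite{Ishii} adapted them to time-measurable data. For convex Hamiltonians, Barron and Jensen \cite{BJ} and Frankowska \cite{Fr} showed that subdifferentials suffice to describe solutions. Frankowska, Plaskacz and Rze\.zuchowski \cite{FPR} then proved that the equation may be imposed for almost every time only, provided that the epigraph of the solution moves in an absolutely continuous way.

Under state constraints the equation holds in the interior of $\Omega$, and only one inequality is available on the boundary. Soner \cite{Soner} obtained uniqueness for continuous autonomous problems by shifting points into an interior cone; see also \cite{CDL,IK}, and \cite{Mitake} for continuous coercive Hamiltonians on nonsmooth domains. Without constraints, it is classical that more regular solutions allow less regular Hamiltonians, cf.\ \cite{CIL}.

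For time-measurable data on infinite horizon, the known results use an \emph{outward pointing condition} (O.P.C.), which asks for velocities that leave $\Omega$ in a uniform way. Under this condition Basco and Frankowska \cite{BF} characterized the value function of a control problem among lower semicontinuous functions. Basco \cite[Theorem 5.1]{Basco} started from a convex Hamiltonian and, again under O.P.C., identified locally Lipschitz weak solutions with a value function; epigraphs of locally bounded variation are studied in \cite{Basco2}. More recently, Misztela and Plaskacz \cite{MP} observed that the representations of $H$ used in \cite{Basco,Basco2} may lack the required regularity. They constructed a regular one and deduced existence, uniqueness and stability results for lower semicontinuous solutions. In these four papers the velocities are bounded, $H$ is Lipschitz in $x$ with a constant of linear growth in $p$, and O.P.C.\ forces the boundary to be Lipschitz.

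Our contribution is to remove O.P.C.\ from the theorem of \cite{Basco} and to determine how much regularity is then needed. We consider continuous solutions such that
\begin{equation}\label{vanish}
\lim_{t\to+\infty}\ \sup_{x\in\Omega}|V(t,x)|=0.
\end{equation}
Suppose that $V(t,\cdot)$ and $\bdr\Omega$ have concave moduli $\omega_V$ and $\omega_\Omega$, and that, locally in $x$,
\[
|H(t,x,p)-H(t,y,p)|\le k(t)\,\omega_H(|x-y|)\,(1+|p|)^m
\]
with $m\ge1$. For $j=0,1,\dots$ put
\begin{equation}\label{cj}
\delta_j:=\inf\{\delta>0\mid\omega_V(\delta)\le2^j\delta\},\qquad
w_j:=\omega_H(\omega_\Omega(\delta_j)),\qquad
c_j:=\frac{2^{-jm}}{w_j}\in(0,+\infty].
\end{equation}
Our criterion says that $(c_j)$ does not belong to $\ell^{1/(m-1)}$, that is,
\begin{equation}\tag{C}\label{C}
\sup_jc_j=+\infty\quad\text{if }m=1,\qquad\qquad
\sum_jc_j^{1/(m-1)}=+\infty\quad\text{if }m>1.
\end{equation}
Assume that $H$ is locally integrably bounded and satisfies a non-explosion condition. If \eqref{C} holds, then $V$ is the value function if and only if it is a weak solution with a certain absolute continuity property in time (Theorem \ref{main}). If \eqref{C} fails and $n\ge2$, then some problem with the same regularity has infinitely many such solutions (Theorem \ref{sharp}).

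For a Lipschitz boundary and the Hamiltonians of \cite{Basco}, the criterion holds for every continuous $V$. For locally Lipschitz $V$, it is enough that the boundary be locally a continuous graph and that $H$ be continuous in $x$. On the H\"older scale, the critical case is excluded when $m=1$ and included when $m>1$. This difference comes from the convexity of $H$, which lets us estimate large gradients through smaller ones, chosen by a summation argument. We do not treat discontinuous solutions, so the results of \cite{BF,Basco2,MP} on such solutions are not contained in ours.

The paper is organized as follows. Section 2 collects known facts. Sections 3 and 4 deal with marginal functions and with truncated Fenchel transforms. Section 5 contains the statements and the proofs of the two main theorems.

\smallskip
\textsc{Notations:} We write $\R^+=[0,+\infty)$ and $r^+=\max\{r,0\}$. The closed ball of center $x$ and radius $r$ is $B(x,r)$, and $\B=B(0,1)$. The interior and the boundary of a set $E$ are $\inte E$ and $\bdr E$. Throughout, $\Omega\subset\R^n$ is closed and non-empty, and $\Omega_R=\Omega\cap B(0,R)$. An \emph{arc} is a locally absolutely continuous function on an interval. $\mathscr L^1_{\rm loc}$ is the set of non-negative functions on $\R^+$ that are integrable on bounded intervals.

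\section{Preliminaries on non-smooth analysis}

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:\R^+\to\R^+$ with $\omega(0)=0$, normalized by $\omega(1)=1$. It is subadditive and $\omega(r)/r$ is nonincreasing. In particular $\omega(r)\ge r$ on $[0,1]$, and $\omega(Kr)\le K\omega(r)$ for $K\ge1$. The numbers in \eqref{cj} satisfy $\delta_j\le2^{-j}$, and $\omega_V(\delta_j)=2^j\delta_j$.

A function $\varphi$ defined on a subset of $\R^k$ is extended by $+\infty$. Its Fr\'echet subdifferential at $x\in\dom\varphi$ is
\[
\partial_-\varphi(x):=\Big\{p\in\R^k\ \Big|\ \liminf_{y\to x}\frac{\varphi(y)-\varphi(x)-\ps p{y-x}}{|y-x|}\ge0\Big\}.
\]
The Fenchel transform is $\varphi^*(q):=\sup_p\{\ps pq-\varphi(p)\}$. If $\varphi$ is convex and finite, then $q\in\partial\varphi(p)$ exactly when $\varphi(p)+\varphi^*(q)=\ps pq$.

We use three known results. The first is Lebesgue's differentiation theorem for functions with values in the separable Banach space $C(X)$.

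\begin{lemma}\label{leb}
Let $X\subset\R^k$ be compact. Let $f:\R^+\times X\to\R$ be measurable in the first variable and continuous in the second, with $\max_X|f(\cdot,x)|\in\mathscr L^1_{\rm loc}$. Then, for a.e.\ $t>0$,
\[
\lim_{h\to0+}\frac1h\int_{t-h}^{t+h}\max_{x\in X}|f(s,x)-f(t,x)|\,ds=0.
\]
\end{lemma}

\begin{lemma}[{\cite[\S5]{Deimling}}]\label{incl}
Let $F:[a,b]\times\R^n\rightsquigarrow\R^n$ have non-empty convex compact values. Assume that $F$ is measurable in $t$, upper semicontinuous in $x$, and bounded by an integrable function of $t$. Then for every $x\in\R^n$ there is an arc on $[a,b]$ with $\xi(b)=x$ and $\xi'\in F(t,\xi)$ a.e.
\end{lemma}

\begin{lemma}[\cite{Rock}]\label{rock}
Let $x_0\in\bdr\Omega$ and $w\in\R^n$. Assume that $\ps\nu w<0$ for every unit vector $\nu$ in the closed convex hull of the limiting normal cone to $\Omega$ at $x_0$. Then there is $\eps>0$ such that $x+hB(w,\eps)\subset\Omega$ for all $x\in\Omega\cap B(x_0,\eps)$ and $h\in[0,\eps]$.
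\end{lemma}

For measurable selections and the measurability of marginal functions we refer to \cite[Chapter 8]{AF}.

\section{Absolute continuity of marginal functions}

Let $V:\R^+\times\Omega\to\R$ be continuous. For $\Lambda>0$ and a compact set $X\subset\Omega$ put
\[
V_\Lambda(t,x):=\min_{y\in\Omega\cap B(x,1)}\{V(t,y)+\Lambda|y-x|\},\qquad
e^\Lambda_X(t,s):=\sup_{x\in X}\big(V_\Lambda(s,x)-V(t,x)\big)^+.
\]

\begin{definition}\label{AC}
We say that $V$ satisfies A.C.\ if the following holds for all $T,\Lambda>0$. As the total length of a finite family of non-overlapping intervals $[t_i,\tau_i]\subset[0,T]$ tends to zero,
\begin{enumerate}[label=(\alph*),nosep]
\item $\sum_ie_X^\Lambda(t_i,\tau_i)\to0$ for every compact $X\subset\Omega$;
\item $\sum_ie_X^\Lambda(\tau_i,t_i)\to0$ for every compact $X\subset\inte\Omega$.
\end{enumerate}
\end{definition}

\begin{remark}\label{remAC}
Since $V_\Lambda\le V$, A.C.\ holds if $V$ is locally Lipschitz in $t$, locally uniformly in $x$. It also holds if $t\rightsquigarrow\epi V(t,\cdot)$ is locally absolutely continuous in the sense of \cite{FPR,BF,MP}. Indeed, if the distance $d$ from $(x,V(t,x))$ to $\epi V(s,\cdot)$ is at most $1$, then $V_\Lambda(s,x)-V(t,x)\le(1+\Lambda)d$.
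\end{remark}

The next lemma plays the role that the absolute continuity of the distance to a tube has in \cite{FPR}.

\begin{lemma}\label{marg}
Let $V$ be continuous and satisfy A.C. Let $[a,b]\subset\R^+$, $\rho>0$, and let $\zeta:[a,b]\to\R^n$ be continuous. Let $\psi:[a,b]\times\R^n\to\R$ be such that, on each bounded set,
\begin{equation}\label{psi}
|\psi(t,y)-\psi(s,z)|\le\Big|\int_s^t\nu\Big|+\Lambda|y-z|
\end{equation}
for some integrable $\nu\ge0$ and some $\Lambda>0$. Assume that for every $t\in[a,b]$ the minimum
\[
g(t):=\min\{V(t,y)+\psi(t,y)\mid y\in\Omega\cap B(\zeta(t),\rho)\}
\]
is attained at a point $y_t\in B(\zeta(t),\rho/2)$.

Then:
\begin{enumerate}[label=\rm(\roman*),nosep]
\item $g$ has bounded variation and $g(b)-g(a)\le\int_a^bg'$;
\item if $B(\zeta(t),\rho)\subset\Omega$ for all $t$, then $g$ is absolutely continuous;
\item if $g$ is differentiable at $t\in(a,b)$ and $\psi$ is differentiable at $(t,y_t)$, then
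\[
\big(g'(t)-\psi_t(t,y_t),\,-D_y\psi(t,y_t)\big)\in\partial_-V(t,y_t).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X:=\Omega\cap(\zeta([a,b])+\frac\rho2\B)$. Take $\nu$ and $\Lambda$ as in \eqref{psi} for $[a,b]\times(X+\B)$. Enlarge $\Lambda$ so that $\Lambda\rho/4$ exceeds the oscillation of $V$ on $[a,b]\times(\Omega\cap(X+\B))$. Then any point $z$ that realizes $V_\Lambda(s,y_t)$ satisfies $|z-y_t|\le\rho/4$. If $|s-t|$ is small, uniformly in $t$, we have $|\zeta(s)-\zeta(t)|\le\rho/4$, and so $z\in B(\zeta(s),\rho)$. Hence
\begin{equation}\label{ginc}
g(s)\le V(s,z)+\psi(s,z)\le g(t)+e_X^\Lambda(t,s)+\Big|\int_t^s\nu\Big|.
\end{equation}
By \eqref{ginc} with $s>t$ and Definition \ref{AC}(a), the positive variation of $g$ on $[a,t]$ is a finite, absolutely continuous function of $t$. Thus $g$ is an absolutely continuous function minus a nondecreasing one, which gives (i).

In case (ii) we have $X\subset\inte\Omega$. Then \eqref{ginc} with $s<t$ and Definition \ref{AC}(b) show that the negative variation is absolutely continuous too.

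Finally, $V(s,y)\ge g(s)-\psi(s,y)$ for $(s,y)$ near $(t,y_t)$, with equality at $(t,y_t)$. This proves (iii).
\end{proof}

\section{Truncated Fenchel transforms of convex Hamiltonians}

From now on we fix moduli $\omega_V,\omega_H,\omega_\Omega$ and a number $m\ge1$. We consider the following conditions on $H:\R^+\times\Omega\times\R^n\to\R$.

\begin{enumerate}[label=H.\arabic*.,leftmargin=3.2em]
\item $H(\cdot,x,p)$ is measurable, $H(t,\cdot,\cdot)$ is continuous, and $H(t,x,\cdot)$ is convex.
\item For every $R>0$, the function $M_R(t):=\max\{|H(t,x,p)|\mid x\in\Omega_R,\ |p|\le R\}$ belongs to $\mathscr L^1_{\rm loc}$. (We set $M_R=0$ if $\Omega_R=\emptyset$.)
\item For every $R>0$ there is $k_R\in\mathscr L^1_{\rm loc}$ such that, for a.e.\ $t$, all $x,y\in\Omega_R$ and all $p$,
\[
|H(t,x,p)-H(t,y,p)|\le k_R(t)\,\omega_H(|x-y|)\,(1+|p|)^m.
\]
\end{enumerate}

Let $H^*(t,x,\cdot)$ be the Fenchel transform of $H(t,x,\cdot)$. For $s\ge0$ define its truncation
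\[
H^*_s(t,x,q):=\max_{|p|\le s}\{\ps pq-H(t,x,p)\}.
\]
The function $s\mapsto H^*_s(t,x,q)$ is concave and increases to $H^*(t,x,q)$. Therefore
\begin{equation}\label{conc}
H^*_\Pi\le H^*_{2s}+\frac\Pi s\,(H^*_{2s}-H^*_s)\qquad\forall\,\Pi\ge0,\ s>0.
\end{equation}
We also have
\begin{equation}\label{coer}
H^*(t,x,q)\ge R|q|-M_R(t)\qquad\forall x\in\Omega_R,\ q\in\R^n.
\end{equation}
So the \emph{action} $\int_a^bH^*(t,\xi,\xi')\,dt$ of an arc $\xi:[a,b]\to\Omega$ is well defined in $(-\infty,+\infty]$.

The next result is the only place where \eqref{C} enters the proof of Theorem \ref{main}.

\begin{proposition}\label{trunc}
Assume {\rm H.1--3} and \eqref{C}. Let $\xi:[a,b]\to\Omega$ be an arc of finite action and let $K\ge1$. For $\delta\in(0,1]$ put
\[
I(\delta):=\int_a^b\max\big\{H^*_{K\omega_V(\delta)/\delta}(t,y,\xi'(t))\ \big|\ y\in\Omega\cap B(\xi(t),K\omega_\Omega(\delta))\big\}\,dt.
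\]

Then
\[
\liminf_{\delta\to0+}I(\delta)\le\int_a^bH^*(t,\xi,\xi')\,dt.
\]
If $\omega_V(\delta)/\delta$ is bounded, this holds without {\rm H.3}.
\end{proposition}

We first isolate the summation argument.

\begin{lemma}\label{seq}
Let $(c_j)$ be a sequence of positive real numbers satisfying \eqref{C}. Let $d_i\ge0$ with $\sum_id_i<+\infty$.

Then
\[
\liminf_{j\to\infty}\ \min_{0\le i\le j}\Big\{2^{j-i}d_i+\frac{2^{(i-j)(m-1)}}{c_j}\Big\}=0.
\]
\end{lemma}

\begin{proof}
If $m=1$, take $i=j$. Let $m>1$ and suppose that the conclusion is false. Then there are $\eps>0$ and $j_0$ such that, for all $j\ge j_0$, the minimum is at least $2\eps$ and $d_j<\eps$. Put $\gamma_j:=(\eps c_j)^{1/(m-1)}$, so that $\sum_j\gamma_j=+\infty$. The second term in the braces is at most $\eps$ exactly when $2^{i-j}\le\gamma_j$.

Let $J:=\{j\ge j_0\mid\gamma_j\ge2^{-j}\}$. Then $\sum_{j\in J}\gamma_j=+\infty$. For $j\in J$ let $i(j)$ be the largest $i\in\{0,\dots,j\}$ with $2^{i-j}\le\gamma_j$. For this index the first term in the braces is at least $\eps$, that is,
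\[
2^{i(j)-j}\le d_{i(j)}/\eps.
\]
Since $d_j<\eps$, we get $i(j)<j$. By maximality, $\gamma_j<2\cdot2^{i(j)-j}$.

Fix $i$. The numbers $2^{i-j}$ with $j\in J$ and $i(j)=i$ are distinct powers of two, each at most $d_i/\eps$. Their sum is thus at most $2d_i/\eps$. It follows that $\sum_{j\in J}\gamma_j\le\frac4\eps\sum_id_i<+\infty$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{trunc}]
Choose $R$ with $\xi([a,b])+K\B\subset B(0,R)$. For $y\in\Omega_R$ we have
\[
|H_s^*(t,y,\xi'(t))|\le s|\xi'(t)|+M_{\max\{s,R\}}(t),
\]
and $H_s^*$ is continuous in $y$. If $\omega_V(\delta)/\delta$ is bounded, the conclusion follows by dominated convergence.

Otherwise all $\delta_j$ are positive and all $c_j$ are finite. Put $\ell_s(t):=H_s^*(t,\xi(t),\xi'(t))$ and
\[
d_i:=\int_a^b(\ell_{2^{i+1}}-\ell_{2^i})\,dt\ge0.
\]
The series $\sum_id_i$ telescopes, and it converges because $\xi$ has finite action.

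Take $\delta=\delta_j$, so that the truncation level in $I(\delta_j)$ is $K2^j$. For $y\in\Omega\cap B(\xi(t),K\omega_\Omega(\delta_j))$, assumption H.3 gives
\[
|H_s^*(t,y,\xi'(t))-\ell_s(t)|\le Kk_R(t)\,w_j\,(1+s)^m.
\]
Apply \eqref{conc} at the point $y$, with $\Pi=K2^j$ and $s=2^i$, $0\le i\le j$. We obtain
\[
H^*_{K2^j}(t,y,\xi'(t))\le\ell_{2^{i+1}}(t)+K2^{j-i}\big(\ell_{2^{i+1}}(t)-\ell_{2^i}(t)\big)+3^{m+1}K^2k_R(t)\,2^{j-i}2^{im}w_j.
\]
Now $\ell_{2^{i+1}}\le H^*(\cdot,\xi,\xi')$ and $2^{j-i}2^{im}w_j=2^{(i-j)(m-1)}/c_j$. Hence
\[
I(\delta_j)\le\int_a^bH^*(t,\xi,\xi')\,dt+K'\Big(2^{j-i}d_i+\frac{2^{(i-j)(m-1)}}{c_j}\Big),
\]
with $K'$ independent of $i$ and $j$. Since $\delta_j\to0$, Lemma \ref{seq} ends the proof.
\end{proof}

\section{Hamilton-Jacobi-Bellman equations on infinite horizon}

\subsection{Weak solutions}

We add a condition that prevents trajectories from escaping to infinity in finite time.

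\begin{enumerate}[label=H.\arabic*.,leftmargin=3.2em,start=4]
\item There exist $\kappa\in\{0,1\}$, $\vartheta\in\mathscr L^1_{\rm loc}$, and $\Phi\in C^1(\R^n)$ with $\Phi(x)\to+\infty$ as $|x|\to\infty$, such that
\[
\ps{D\Phi(x)}q\le\vartheta(t)+\kappa H^*(t,x,q)
\]
for a.e.\ $t$, all $x\in\Omega$ and all $q\in\dom H^*(t,x,\cdot)$.
\end{enumerate}

This holds with $\kappa=0$ if $\Omega$ is bounded. It also holds with $\kappa=0$ and $\Phi(x)=\log(1+|x|^2)$ if $H(t,x,\cdot)$ is Lipschitz with constant $\tilde c(t)(1+|x|)$, where $\tilde c\in\mathscr L^1_{\rm loc}$. For $\kappa=1$ it means that $H(t,x,D\Phi(x))\le\vartheta(t)$, which allows superlinear Hamiltonians on unbounded sets.

The notion of solution is the one used in \cite{Basco}.

\begin{definition}
A continuous function $V:\R^+\times\Omega\to\R$ is a \emph{weak solution} of \eqref{HJB} if, for all $t>0$ outside a set of measure zero,
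\begin{align}
-p_t+H(t,x,-p_x)&\ge0\qquad\forall x\in\Omega,\ \forall(p_t,p_x)\in\partial_-V(t,x),\label{super}\\
-p_t+H(t,x,-p_x)&\le0\qquad\forall x\in\inte\Omega,\ \forall(p_t,p_x)\in\partial_-V(t,x).\label{sub}
\end{align}
\end{definition}

The value function is
\[
v(t,x):=\inf\Big\{\liminf_{T\to+\infty}\int_t^TH^*(s,\xi,\xi')\,ds\ \Big|\ \xi:[t,+\infty)\to\Omega\text{ is an arc},\ \xi(t)=x\Big\}.
\]
We measure the regularity of $\Omega$ by a translation condition, in which $H$ does not appear.

\begin{enumerate}[leftmargin=3.2em]
\item[T.C.] For every $x_0\in\Omega$ there are $r,K>0$ with the following property. For each $\delta\in(0,r]$ there is $e\in\R^n$ with $|e|\le K\omega_\Omega(\delta)$ and
\[
B(x+e,\delta)\subset\Omega\qquad\forall x\in\Omega\cap B(x_0,r).
\]
\end{enumerate}

We say that $\bdr\Omega$ is \emph{of class} $\omega_\Omega$ if, near each boundary point and in suitable orthonormal coordinates, $\Omega$ is the epigraph of a function with modulus of continuity $K\omega_\Omega$ for some $K$. In that case T.C.\ holds with $e=(0,\dots,0,\delta+K\omega_\Omega(\delta))$. Lipschitz, H\"older and continuous boundaries are understood in this sense.

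Let $\mathscr V$ be the set of continuous functions $V:\R^+\times\Omega\to\R$ such that:
\begin{itemize}[nosep]
\item $V$ satisfies \eqref{vanish}, and is bounded from below if $\kappa=1$ in H.4;
\item for every $R>0$ there is $K>0$ such that $|V(t,y)-V(t,x)|\le K\omega_V(\delta)$ whenever $t\le R$ and $y\in B(x,\delta)\subset\Omega_R$.
\end{itemize}

\begin{theorem}\label{main}
Assume {\rm H.1--4}, {\rm T.C.} and \eqref{C}. Let $V\in\mathscr V$.

Then the following statements are equivalent:
\begin{enumerate}[label=\rm(\roman*),nosep]
\item $V=v$;
\item $V$ is a weak solution of \eqref{HJB} and satisfies {\rm A.C.}
\end{enumerate}
If $\omega_V(\delta)/\delta$ is bounded, then \eqref{C} is automatic and {\rm H.3} may be omitted.
\end{theorem}

\begin{theorem}\label{sharp}
Assume that \eqref{C} fails.

Then:
\begin{enumerate}[label=\rm(\roman*),nosep]
\item for every $n\ge2$ there are a compact set $\Omega\subset\R^n$ satisfying {\rm T.C.} and a Hamiltonian satisfying {\rm H.1--4} for which \eqref{HJB} has infinitely many weak solutions in $\mathscr V$ that satisfy {\rm A.C.};
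\item there are a compact set in $\R^2$ with boundary of class $\omega_\Omega$ and a Hamiltonian satisfying {\rm H.1--4} for which some weak solution in $\mathscr V$ satisfies {\rm A.C.} and differs from $v$.
\end{enumerate}
In both cases $H(t,x,p)=e^{-t}F(x,-e^tp)$, with $F$ continuous and globally Lipschitz in $p$. The solutions have the form $e^{-t}w(x)$, where $w$ has modulus of continuity $K\omega_V$ on the whole set, for some $K$.
\end{theorem}

The proofs are given in Sections \ref{pf1} and \ref{pf2}.

\begin{corollary}\label{cor}
Assume {\rm H.1}, {\rm H.2} and {\rm H.4}. Let $V$ be continuous, satisfy \eqref{vanish}, and be bounded from below if $\kappa=1$. Moduli of $V(t,\cdot)$ are understood up to constants, locally uniformly in $(t,x)$.

Then the equivalence in Theorem \ref{main} holds in each of the following cases.
\begin{enumerate}[label=\rm(\alph*)]
\item $\bdr\Omega$ is Lipschitz, and {\rm H.3} holds with $m=1$ and $\omega_H(r)=r$.
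\item $\bdr\Omega$ is continuous and $V$ is locally Lipschitz. Here {\rm A.C.} is automatic.
\item $V(t,\cdot)$ is $\alpha$-H\"older, {\rm H.3} holds with $\omega_H(r)=r^\beta$, and $\bdr\Omega$ is $\gamma$-H\"older, where $\alpha,\beta,\gamma\in(0,1]$ and
\[
1-\alpha<\beta\gamma\quad\text{if }m=1,\qquad\qquad m(1-\alpha)\le\beta\gamma\quad\text{if }m>1.
\]
\item $\bdr\Omega$ is Lipschitz, {\rm H.3} holds with $m=2$ and $\omega_H(r)=r$, and $V(t,\cdot)$ has modulus $r^{1/2}|\log r|^\theta$ for small $r$, where $\theta\le1/2$.
\end{enumerate}
For all other values of the exponents in {\rm(c)} and {\rm(d)}, the equivalence fails for some problem in $\R^2$.
\end{corollary}

\begin{proof}
Countably many moduli $\omega_k$ are dominated, up to constants, by $\sum_{k\ge1}2^{-k}\omega_k$. Hence every continuous $V$ as in the statement lies in $\mathscr V$ for some $\omega_V$, and every continuous boundary is of class $\omega_\Omega$ for some $\omega_\Omega$.

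In case (a), $c_j=1/\omega_V(\delta_j)\to+\infty$. Case (b), and case (c) with $\alpha=1$, follow from the last sentence of Theorem \ref{main}. In case (c) with $\alpha<1$ we have $\delta_j=2^{-j/(1-\alpha)}$ and $c_j=2^{j(\beta\gamma/(1-\alpha)-m)}$. In case (d), $\delta_j$ is comparable to $4^{-j}j^{2\theta}$, so $c_j$ is comparable to $j^{-2\theta}$. Thus in (c) and (d) the stated inequalities are equivalent to \eqref{C}, and the two theorems apply.
\end{proof}

\begin{remark}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Each of the cases (a) and (b) contains \cite[Theorem 5.1]{Basco}. The hypotheses made there, with $\tilde c$ locally integrable as in \cite[Lemma 5.1]{Basco}, give H.1--4 with $m=1$, $\omega_H(r)=r$ and $\kappa=0$. At each boundary point, O.P.C.\ provides a vector whose scalar product with all the unit normals in Lemma \ref{rock} is positive. By that lemma, applied to the opposite vector, the boundary is Lipschitz. Finally, the value function of \cite{Basco} is defined through a pair $(f,\ell)$ whose range over the controls lies between the graph and the epigraph of $H^*(t,x,\cdot)$. By measurable selection it equals $v$; see the proof of \cite[Proposition 5.2]{Basco}.
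\item A.C.\ cannot be omitted. Let $H=0$, and let $V(t,x)$ be one minus the Cantor function of $t$ on $[0,1]$, and zero afterwards. Then $V$ is a weak solution, while $v=0$.
\item The criterion is exact for the regularity class determined by $(\omega_V,\omega_H,\omega_\Omega,m)$. An individual problem may have a unique solution although \eqref{C} fails. Also, we do not assert that $v\in\mathscr V$. Theorem \ref{main} shows that $\mathscr V$ contains a weak solution satisfying A.C.\ exactly when $v\in\mathscr V$.
\end{enumerate}
\end{remark}

\subsection{Properties of the value function}

Let $\mathscr T$ be the set of times $t>0$ at which the conclusion of Lemma \ref{leb} holds for $H$ on $\Omega_R\times B(0,R)$, for every integer $R$ with $\Omega_R\neq\emptyset$. Under H.1--2 this set has full measure, and its points are Lebesgue points of every $M_R$.

\begin{proposition}\label{value}
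Assume {\rm H.1--2}, and let $v$ be finite and continuous on $\R^+\times\Omega$.

Then $v$ satisfies {\rm A.C.} and is a weak solution of \eqref{HJB}.
\end{proposition}

\begin{proof}
We use the two halves of the dynamic programming principle. Every arc $\xi$ in $\Omega$ satisfies
\begin{equation}\label{dp1}
v(t,\xi(t))\le v(\tau,\xi(\tau))+\int_t^\tau H^*(s,\xi,\xi')\,ds\qquad(t<\tau),
\end{equation}
and every $\eps$-optimal arc for $v(t,x)$ satisfies
\begin{equation}\label{dp2}
v(\tau,\xi(\tau))+\int_t^\tau H^*(s,\xi,\xi')\,ds\le v(t,x)+\eps\qquad\forall\tau>t.
\end{equation}

\step1 \emph{Forward estimates.} Fix $T>0$ and a compact $X\subset\Omega$. Choose $R$ with $X+\B\subset B(0,R)$, and let $N$ be the maximum of $|v|$ on $[0,T+1]\times\Omega_R$. Given $\rho\in(0,1]$, take $\Lambda\ge R$ with $\Lambda\rho\ge2N+3$. Then take $h_\rho\in(0,1]$ such that $\int_t^{t+h_\rho}M_\Lambda\le1$ for all $t\le T$.

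A $1$-optimal arc starting from $(t,x)\in[0,T]\times X$ stays in $B(x,\rho)$ on $[t,t+h_\rho]$. Otherwise, \eqref{coer} and \eqref{dp2} at the first time when $|\xi-x|=\rho$ would give $\Lambda\rho-1\le2N+1$.

Now let $\Lambda\ge R$ be arbitrary and $0<\tau-t\le h_1$. By \eqref{coer} and \eqref{dp2}, an $\eps$-optimal arc with $\eps\le1$ satisfies
\[
v_\Lambda(\tau,x)\le v(\tau,\xi(\tau))+\Lambda|\xi(\tau)-x|\le v(t,x)+\eps+\int_t^\tau M_\Lambda.
\]
Let $\eps\to0$. Since $v_\Lambda$ is nondecreasing in $\Lambda$, Definition \ref{AC}(a) follows.

Next let $t\in\mathscr T$, $x\in\Omega$, $(p_t,-p)\in\partial_-v(t,x)$ and $\eps\in(0,1)$. Choose $\rho\le\eps$ such that
\[
v(t+h,y)-v(t,x)\ge p_th-\ps p{y-x}-\eps(h+|y-x|)
\]
for $0\le h\le\rho$ and $y\in\Omega\cap B(x,\rho)$. For small $h$, an $h^2$-optimal arc $\xi$ stays in $B(x,\rho)$ on $[t,t+h]$. Put $\Delta:=\xi(t+h)-x$, and choose $p'\in B(p,\eps)$ with $\ps{p'}\Delta=\ps p\Delta+\eps|\Delta|$. From \eqref{dp2} and Fenchel's inequality,
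\[
h^2\ge(p_t-\eps)h-\ps{p'}\Delta+\int_t^{t+h}H^*(s,\xi,\xi')\,ds\ge(p_t-\eps)h-\int_t^{t+h}H(s,\xi(s),p')\,ds.
\]
Divide by $h$ and let $h\to0$. Since $t\in\mathscr T$, we get
\[
p_t-\eps\le\max\{H(t,y,p')\mid y\in\Omega\cap B(x,\eps),\ p'\in B(p,\eps)\}.
\]
Letting $\eps\to0$ gives \eqref{super}.

\step2 \emph{Backward estimates.} Let $X\subset\inte\Omega$ be compact and $p\in\R^n$. Choose $\rho\in(0,1]$ and $R\ge|p|+1$ with $X+\rho\B\subset\Omega_R$. For $x\in X$ let $\pi$ be the projection onto $B(x,\rho)$. The map $(s,y)\rightsquigarrow\partial_pH(s,\pi(y),p)$ satisfies the hypotheses of Lemma \ref{incl}, with bound $2M_R$. So, if $2\int_t^\tau M_R\le\rho$, there is an arc $\xi:[t,\tau]\to B(x,\rho)$ with
\begin{equation}\label{back}
\xi(\tau)=x,\qquad|\xi'|\le2M_R,\qquad H^*(s,\xi,\xi')=\ps p{\xi'}-H(s,\xi,p)\quad\text{a.e.}
\end{equation}
For $p=0$, \eqref{dp1} gives $v_\Lambda(t,x)-v(\tau,x)\le(1+2\Lambda)\int_t^\tau M_R$. This is Definition \ref{AC}(b).

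Finally, let $\tau\in\mathscr T$, $x\in\inte\Omega$ and $(p_t,-p)\in\partial_-v(\tau,x)$. The arc in \eqref{back} satisfies $|\xi(\tau-h)-x|=O(h)$. By \eqref{dp1},
\begin{align*}
-p_th+\ps p{x-\xi(\tau-h)}-o(h)&\le v(\tau-h,\xi(\tau-h))-v(\tau,x)\\
&\le\ps p{x-\xi(\tau-h)}-\int_{\tau-h}^\tau H(s,\xi(s),p)\,ds.
\end{align*}
Dividing by $h$ and letting $h\to0$ gives \eqref{sub}.
\end{proof}

\subsection{Viability of the epigraph}

The next result needs neither H.3 nor any regularity of $\Omega$. Its first step is a mean value inequality in the spirit of \cite{ClL}, which we obtain from Hopf's formula.

\begin{proposition}\label{viab}
Assume {\rm H.1}, {\rm H.2} and {\rm H.4}. Let $V$ be continuous, satisfy {\rm A.C.}, and be bounded from below if $\kappa=1$. Suppose that \eqref{super} holds for a.e.\ $t$.

Then for every $(t_0,x_0)\in\R^+\times\Omega$ there are an arc $\xi:[t_0,+\infty)\to\Omega$ with $\xi(t_0)=x_0$ and times $T_k\to+\infty$ such that
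\begin{equation}\label{superopt}
V(T_k,\xi(T_k))+\int_{t_0}^{T_k}H^*(s,\xi,\xi')\,ds\le V(t_0,x_0)\qquad\forall k.
\end{equation}
\end{proposition}

\begin{proof}
Let $R$ be the least integer greater than $t_0$ and $|x_0|$. Let $N$ be the maximum of $|V|$ on $[0,R+1]\times\Omega_{R+2}$.

\step1 Fix $\rho\in(0,1]$. We claim that, for every sufficiently short interval $[a,b]\subset[0,R+1]$ and every $x\in\Omega_{R+1}$, there is $x'\in\Omega\cap B(x,\rho)$ with
\begin{equation}\label{onestep}
V(b,x')+\ps p{x'-x}-\int_a^b\bar H(s,p)\,ds\le V(a,x)\qquad\forall p\in\R^n,
\end{equation}
where $\bar H(s,p):=\max\{H(s,y,p)\mid y\in\Omega\cap B(x,\rho)\}$.

Choose $\Lambda\ge R+2$ with $\Lambda\rho/2\ge2N+3$. We prove the claim whenever $\int_a^bM_\Lambda\le1$. For $0<\eps\le\Lambda^{-2}$ define
\[
\psi(t,y):=\max_{p\in\R^n}\Big\{\ps p{y-x}-\eps|p|^2-\int_a^t\bar H(s,p)\,ds\Big\}.
\]
The integral is continuous in $(t,p)$ and convex in $p$. So it is bounded from below by $-K(1+|p|)$, with $K$ independent of $t\in[a,b]$. Hence the maximizer $p(t,y)$ is unique and locally bounded, and therefore continuous. With $p=p(t,y)$ and $p'=p(s,z)$ we have
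\[
\ps p{z-y}-\int_t^s\bar H(\sigma,p)\,d\sigma\le\psi(s,z)-\psi(t,y)\le\ps{p'}{z-y}-\int_t^s\bar H(\sigma,p')\,d\sigma.
\]
It follows that $\psi$ satisfies \eqref{psi}. It also follows that, for $t\in\mathscr T\cap(a,b)$, $\psi$ is differentiable at every $(t,y)$, with gradient $(-\bar H(t,p),p)$.

The function $g(t):=\min\{V(t,y)+\psi(t,y)\mid y\in\Omega\cap B(x,\rho)\}$ is continuous, and $g(a)\le V(a,x)\le N$. If $|y-x|\ge\rho/2$, the choice $p=\Lambda(y-x)/|y-x|$ gives $\psi(t,y)\ge2N+1$. Thus, on any interval $[a,b']$ where $g<N+1$, all minimizers $y_t$ lie in $B(x,\rho/2)$. On such an interval, Lemma \ref{marg}(iii) and \eqref{super} give
\[
g'(t)\le H(t,y_t,p(t,y_t))-\bar H(t,p(t,y_t))\le0\qquad\text{a.e.}
\]
By Lemma \ref{marg}(i), $g(b')\le g(a)\le N$. Since $g$ is continuous, it never reaches $N+1$, and so $g(b)\le V(a,x)$. Any cluster point $x'$ of the minimizers $y_b$ as $\eps\to0$ satisfies \eqref{onestep}.

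\step2 Put $\Lambda_0:=\max\{2N+1,R+2\}$. Choose $h\in(0,1]$, depending only on $R$, such that $\int_t^{t+h}M_{\Lambda_0}\le1$ for all $t\le R$. For an integer $k\ge1$, divide $[t_0,t_0+h]$ into equal intervals $I_i=[t_i,t_{i+1}]$, of length at most $1/k$ and short enough for Step 1 with $\rho=1/k$. As long as $x_i\in\Omega_{R+1}$, let $x_{i+1}$ be the point given by \eqref{onestep} on $I_i$ with $x=x_i$.

Put $D_i:=V(t_i,x_i)-V(t_{i+1},x_{i+1})$. Maximizing over $|p|\le\Lambda$ in \eqref{onestep} gives
\begin{equation}\label{incr}
\Lambda|x_{i+1}-x_i|\le D_i+\int_{I_i}M_\Lambda\qquad\forall\Lambda\ge R+2.
\end{equation}
For $\Lambda=\Lambda_0$ the right-hand sides are non-negative, and their partial sums are at most $2N+1$. Hence $\sum_i|x_{i+1}-x_i|\le1$, so the construction never stops. Moreover $\sum_iD_i^+\le2N+1$.

Let $\xi_k$ be the piecewise affine arc through the points $(t_i,x_i)$. Let $M_\Lambda^k$ be the function equal on each $I_i$ to the mean of $M_\Lambda$ over $I_i$. By \eqref{incr}, for every measurable $E\subset[t_0,t_0+h]$,
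\[
\int_E|\xi_k'|\le\frac1\Lambda\Big(2N+1+\int_EM^k_\Lambda\Big).
\]
For each $\Lambda$, $M_\Lambda^k\to M_\Lambda$ in $L^1$. Since $\Lambda$ is arbitrarily large, $(\xi_k')$ is uniformly integrable. By the Dunford--Pettis theorem, a subsequence of $\xi_k$ converges uniformly to an arc $\xi$, with derivatives converging weakly in $L^1$. This arc starts at $x_0$ and lies in $\Omega$.

Let $p(\cdot)$ be continuous. Use \eqref{onestep} on $I_i$ with $p=p(t_i)$, sum over $i$, and let $k\to\infty$. Weak convergence and dominated convergence give
\[
V(t_0+h,\xi(t_0+h))+\int_{t_0}^{t_0+h}\big(\ps{p}{\xi'}-H(s,\xi,p)\big)\,ds\le V(t_0,x_0).
\]
By approximation, this holds for every bounded measurable $p(\cdot)$. By measurable selection, the integrand may then be replaced by any truncation of $H^*(s,\xi,\xi')$. Monotone convergence gives \eqref{superopt} for $T_1:=t_0+h$.

\step3 Repeat the construction from $(T_1,\xi(T_1))$, and so on. We obtain an arc and an increasing sequence $(T_k)$ satisfying \eqref{superopt}. By H.4,
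\[
\Phi(\xi(T_k))\le\Phi(x_0)+\int_{t_0}^{T_k}\vartheta+\kappa\big(V(t_0,x_0)-V(T_k,\xi(T_k))\big).
\]
If $(T_k)$ were bounded, then $(\xi(T_k))$ would be bounded too. Only finitely many values of $R$ would occur, so the steps $T_{k+1}-T_k$ would be bounded away from zero. This contradiction shows that $T_k\to+\infty$.
\end{proof}

\subsection{Invariance of the hypograph}

Here we combine the inward shift of \cite{Soner} and the inf-convolution used in \cite{BJ} with Proposition \ref{trunc}. The shifted arc need not have finite action, which is why no pointing condition is required.

\begin{proposition}\label{inv}
Assume {\rm H.1--3}, {\rm T.C.} and \eqref{C}. Let $V\in\mathscr V$ satisfy {\rm A.C.}, and suppose that \eqref{sub} holds for a.e.\ $t$.

Then every arc $\xi:[a,b]\to\Omega$ satisfies
\begin{equation}\label{subopt}
V(a,\xi(a))\le V(b,\xi(b))+\int_a^bH^*(t,\xi,\xi')\,dt.
\end{equation}
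If $\omega_V(\delta)/\delta$ is bounded, this holds without {\rm H.3}.
\end{proposition}

\begin{proof}
We may assume that $\xi$ has finite action. After dividing $[a,b]$ into finitely many intervals, we may also assume that $\xi$ lies in one of the balls $B(x_0,r)$ of T.C. For small $\delta>0$ let $e$ be the vector given by T.C., and put $\zeta:=\xi+e$. Then $B(\zeta(t),\delta)\subset\Omega$ for all $t$. There are constants $K_1,K_2>0$, independent of $\delta$, such that $|e|\le K_1\omega_\Omega(\delta)$ and
\[
|V(t,y)-V(t,\zeta(t))|\le\eta:=K_2\,\omega_V(\delta)\qquad\forall t\in[a,b],\ \forall y\in B(\zeta(t),\delta).
\]
Define
\[
\psi(t,y):=\frac{4\eta}{\delta^2}|y-\zeta(t)|^2,\qquad g(t):=\min_{y\in B(\zeta(t),\delta)}\{V(t,y)+\psi(t,y)\}.
\]
Then $V(t,\zeta(t))-\eta\le g(t)\le V(t,\zeta(t))$. Every minimizer $y_t$ satisfies $\psi(t,y_t)\le\eta$, that is, $|y_t-\zeta(t)|\le\delta/2$. In particular $y_t\in\inte\Omega$. With $p(t):=D_y\psi(t,y_t)$ and $K:=\max\{K_1+1,4K_2\}$ we have
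\[
|p(t)|\le K\omega_V(\delta)/\delta,\qquad|y_t-\xi(t)|\le K\omega_\Omega(\delta).
\]

By Lemma \ref{marg}, $g$ is absolutely continuous, and $\big(g'(t)+\ps{p(t)}{\xi'(t)},-p(t)\big)\in\partial_-V(t,y_t)$ for a.e.\ $t$. So \eqref{sub} gives
\[
-g'(t)\le\ps{p(t)}{\xi'(t)}-H(t,y_t,p(t))\le H^*_{K\omega_V(\delta)/\delta}(t,y_t,\xi'(t))\qquad\text{a.e.}
\]
The last term is at most the integrand of $I(\delta)$ in Proposition \ref{trunc}. Therefore
\[
V(a,\xi(a)+e)\le V(b,\xi(b)+e)+\eta+I(\delta).
\]
As $\delta\to0$, both $e$ and $\eta$ tend to zero. The continuity of $V$ and Proposition \ref{trunc} give \eqref{subopt}.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{pf1}

Proposition \ref{value} shows that (i) implies (ii).

Assume (ii) and fix $(t,x)$. Let $\xi:[t,+\infty)\to\Omega$ be any arc with $\xi(t)=x$. Apply \eqref{subopt} on $[t,T]$ and let $T\to+\infty$. By \eqref{vanish},
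\[
V(t,x)\le\liminf_{T\to+\infty}\int_t^TH^*(s,\xi,\xi')\,ds.
\]
Thus $V\le v$. For the arc of Proposition \ref{viab}, \eqref{superopt} and \eqref{vanish} give the opposite inequality. Hence $V=v$, and the infimum that defines $v$ is attained.

If $\omega_V(\delta)/\delta$ is bounded, then $\delta_j=0$ and $c_j=+\infty$ for large $j$, so \eqref{C} holds. In that case none of the three propositions uses H.3. \qed

\subsection{Proof of Theorem \ref{sharp}}\label{pf2}

We first take $n=2$ and write $x=(y,z)$, $p=(p_1,p_2)$. The constraint set will narrow to a tip at the origin. Resting at the tip will have a negative cost, which the equation in the interior does not detect.

\step1 \emph{Auxiliary functions.} Since \eqref{C} fails, all $c_j$ are finite. We define a constant $K_0$ and a positive, nonincreasing, integrable function $S$ on $(0,1]$.

If $m=1$, put $K_0:=\sup_jc_j$ and $S:=1$. If $m>1$, put $K_0:=1$, $b_j:=2^jc_j^{1/(m-1)}$, and
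\[
S(\sigma):=b_0+\dots+b_j\qquad\text{for }2^{-j-1}<\sigma\le2^{-j}.
\]
In this case $\int_0^1S=\sum_jc_j^{1/(m-1)}<+\infty$ and $b_j^{1-m}=2^jw_j$.

For $\sigma\in[0,1]$ let
\[
\varphi(\sigma):=1+\int_0^\sigma S,\qquad G(\sigma):=\int_0^\sigma S^{1-m}.
\]
The function $\varphi$ is concave and increasing. The quotient $\varphi(\sigma)/\sigma$ is decreasing and larger than $S(\sigma)$. The function $G$ is convex and strictly increasing, and in both cases $G(2^{-j})\le K_0w_j$.

For $z\ge0$ define
\[
a(z):=G^{-1}\big(\min\{G(1),K_0\omega_H(z)\}\big),\qquad P(z):=\frac{\varphi(a(z))}{a(z)},
\]
with $1/P(0):=0$. Then $a$ is concave and nondecreasing, $a(0)=0$, $0<a\le1$ on $(0,+\infty)$, and $a(\omega_\Omega(\delta_j))\ge2^{-j}$. Consequently, on $(0,+\infty)$,
\begin{equation}\label{mono}
P(z)\text{ is nonincreasing},\qquad zP(z)\text{ is nondecreasing}.
\end{equation}

Let $\delta\in(0,1]$, and let $j\ge0$ be the least integer with $\omega_V(\delta)\le2^j\delta$. Then $\delta\ge\delta_j$ and $2^j\le2\omega_V(\delta)/\delta$. With $K_1:=2\varphi(1)$ we obtain
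\begin{equation}\label{key}
\delta\,P(\omega_\Omega(\delta))\le\varphi(1)\,2^j\delta\le K_1\omega_V(\delta).
\end{equation}

\step2 \emph{The sets and a function on them.} Fix $r\in(0,1]$ with $K_1\omega_V(r)\le1$, and put
\[
\Omega':=\{(y,z)\mid|y|\le r,\ \omega_\Omega(|y|)\le z\le2\},\qquad\Omega:=\Omega'\cap\{y\ge0\}.
\]
The boundary of $\Omega'$ is of class $\omega_\Omega$: near the origin it is the graph of $\omega_\Omega(|y|)$, and elsewhere it is Lipschitz. The set $\Omega$ satisfies T.C.\ at $(y_0,z_0)$ with $e=(e_1,e_2)$ chosen as follows:
\[
e_1=\begin{cases}\delta&\text{if }y_0<r,\\-\delta&\text{if }y_0=r,\end{cases}\qquad
e_2=\begin{cases}\delta+\omega_\Omega(2\delta)&\text{if }z_0<2,\\-\delta&\text{if }z_0=2.\end{cases}
\]
This follows from the subadditivity of $\omega_\Omega$, and $|e|\le4\omega_\Omega(\delta)$ for $\delta\le1$.

On $\Omega'$ define $u(y,z):=yP(z)$, with $u(0,0):=0$. By \eqref{mono} and \eqref{key},
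\begin{equation}\label{ubound}
|u(y,z)|\le K_1\omega_V(|y|)\le1.
\end{equation}
We claim that $u$ has modulus of continuity $3K_1\omega_V$. Let $(y,z),(y',z')\in\Omega'$ be at distance $D>0$, with $z'\le z$. Then $z>0$ and $(y',z)\in\Omega'$. Since $z\ge\omega_\Omega(|y-y'|/2)$, \eqref{key} gives
\[
|u(y,z)-u(y',z)|=|y-y'|P(z)\le2K_1\omega_V(D).
\]
If $|y'|\le D$, then $|u(y',z')-u(y',z)|\le|u(y',z')|\le K_1\omega_V(D)$. If $|y'|>D$, then $z'\ge\omega_\Omega(D)$ and $|y'|\le z$. So \eqref{mono} and \eqref{key} give
\[
|u(y',z')-u(y',z)|\le|y'|\,P(z')\,\frac{z-z'}z\le D\,P(\omega_\Omega(D))\le K_1\omega_V(D).
\]
The claim follows.

\step3 \emph{The Hamiltonians.} For $z\ge0$ and $s\in\R$ let $h:=\max\{h_1,h_2\}$, where
\[
h_1(z,s):=\max_{a(z)\le\sigma\le1}\{\varphi(\sigma)-\sigma s\},\qquad h_2(z,s):=\Big(\frac s{P(z)}-1\Big)^+.
\]
The function $h(z,\cdot)$ is convex and $1$-Lipschitz. We have
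\begin{equation}\label{hprop}
h(0,s)\ge1;\qquad\qquad h(z,s)\ge\Big|\frac s{P(z)}-1\Big|\ \text{ for }z>0,\text{ with equality if }s\ge P(z).
\end{equation}
The first inequality comes from $\sigma=0$. For $z>0$ and $s\le P(z)$, the choice $\sigma=a(z)$ gives $h_1\ge a(z)(P(z)-s)$, and $a\ge1/P$. For $s\ge P(z)$ we have $h_1\le0$, because $\varphi(\sigma)/\sigma\le P(z)$ when $\sigma\ge a(z)$.

We now estimate the dependence on $z$. Let $\chi(\sigma):=s$ if $s>S(\sigma)$, and $\chi(\sigma):=0$ otherwise. Then $0\le\chi\le|s|^mS^{1-m}$. The derivative of $\sigma\mapsto\varphi(\sigma)-\sigma s$ is $S-s\ge-\chi$. The derivative of $\sigma\mapsto(s\sigma/\varphi(\sigma)-1)^+$ lies between $0$ and $\chi$ almost everywhere. Indeed, $\sigma/\varphi(\sigma)$ has derivative in $[0,1]$, and $s\sigma/\varphi(\sigma)>1$ implies $s>S(\sigma)$. Hence, for $z'\le z$ and $i=1,2$,
\begin{equation}\label{hreg}
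|h_i(z,s)-h_i(z',s)|\le\int_{a(z')}^{a(z)}\chi\le|s|^m\big(G(a(z))-G(a(z'))\big)\le K_0|s|^m\omega_H(z-z').
\end{equation}

Define
\[
F(x,p):=\max\{h(z,p_1),\,p_2\}-yp_1\quad\text{on }\Omega,\qquad F'(x,p):=h(z,p_1)-yp_1\quad\text{on }\Omega'.
\]
Both functions are continuous, and are convex and $2$-Lipschitz in $p$. By \eqref{hreg}, the Hamiltonian $H(t,x,p):=e^{-t}F(x,-e^tp)$ satisfies H.1--3, with $k_R(t)$ a multiple of $e^{(m-1)t}$. It satisfies H.4 because $\Omega$ is compact. The same is true for $F'$ on $\Omega'$.

Let $w$ have modulus of continuity $K\omega_V$, and put $V(t,x):=e^{-t}w(x)$. Then $V\in\mathscr V$, and $V$ satisfies A.C.\ by Remark \ref{remAC}. If $t>0$ and $(p_t,p_x)\in\partial_-V(t,x)$, then $p_t=-e^{-t}w(x)$ and $e^tp_x\in\partial_-w(x)$. So $V$ is a weak solution as soon as
\begin{equation}\label{stat}
w(x)+F(x,p)\ge0\quad\forall x\in\Omega,\ \forall p\in\partial_-w(x),\qquad\text{with equality if }x\in\inte\Omega.
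\end{equation}
The analogous statement holds for $F'$ on $\Omega'$.

\step4 \emph{Proof of} (i). For $\lambda\in[0,1]$ define on $\Omega$
\[
u_\lambda:=u-\lambda e^{-z}(1-u).
\]
By Step 2, $u_\lambda$ has modulus of continuity $K\omega_V$ for some $K$. For $z>0$ we can write
\[
u_\lambda=yQ(z)-\lambda e^{-z},\qquad Q(z):=(1+\lambda e^{-z})P(z),
\]
where $Q$ is nonincreasing and $Q\ge P$. We check \eqref{stat} for $p\in\partial_-u_\lambda(y,z)$.

\begin{itemize}
\item At the origin, $u_\lambda+F\ge-\lambda+1\ge0$ by \eqref{hprop}.
\item If $y=0$ and $z>0$, one can move in the direction $(0,-1)$ within $\Omega$. This gives $p_2\ge\lambda e^{-z}$. Hence $F\ge p_2\ge-u_\lambda$.
\item If $y>0$, one can move in the direction $(-1,0)$ within $\Omega$. This gives $p_1\ge Q$. By \eqref{ubound}, $1/P-y\ge0$. Hence
\[
F\ge\Big(\frac1P-y\Big)p_1-1\ge\Big(\frac1P-y\Big)Q-1=\lambda e^{-z}-yQ=-u_\lambda.
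\]
\item At an interior point, $p_1=Q$. Since $Q$ is nonincreasing, the direction $(0,1)$ gives $p_2\le\lambda e^{-z}$. By \eqref{hprop}, $h(z,Q)=\lambda e^{-z}$. Hence $F=\lambda e^{-z}-yQ=-u_\lambda$.
\end{itemize}

Thus every $e^{-t}u_\lambda$ is a weak solution. These solutions are distinct, since $u_\lambda(0,0)=-\lambda$. For $n>2$, take the set $\Omega\times[0,1]^{n-2}$, which satisfies T.C., and let $F$ and $u_\lambda$ be independent of the new variables.

\step5 \emph{Proof of} (ii). On $\Omega'$ take $w=u$. For $z>0$ and every $p$, \eqref{ubound} and \eqref{hprop} give
\[
u+F'(x,p)=h(z,p_1)-u\cdot\Big(\frac{p_1}{P(z)}-1\Big)\ge0.
\]
Equality holds if $p_1=P(z)$, and so for every subgradient of $u$ at an interior point. At the origin, $u+F'\ge1$. Hence $V=e^{-t}u$ is a weak solution.

On the other hand, $F'(0,\cdot)\ge1$ gives $H^*(t,0,0)\le-e^{-t}$. The arc that rests at the origin then yields $v(t,0)\le-e^{-t}<0=V(t,0)$. \qed

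\end{document}
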